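\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\tx}{\widetilde{\bx}}
\newcommand{\tz}{\widetilde z}
\newcommand{\tb}{\widetilde{\bbeta}}
\newcommand{\tl}{\widetilde\ell_n}
\newcommand{\teta}{\widetilde\eta}
\newcommand{\trho}{\widetilde\rho}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
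\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{A short proof that shrinkage tames heavy-tailed features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the corrupted generalized linear model, whose features and responses have only four bounded moments. Zhu and Zhou showed that maximum likelihood on shrunk data attains the rate $(d\log n/n)^{1/2}$ in low dimensions and, with an $\ell_1$ penalty, the rate $(s\log d/n)^{1/2}$ in high dimensions, with exponential deviation bounds. We give one short proof of both results. Because shrunk features are bounded, the directions in which the loss must curve can be rounded to a finite set fixed in advance, and Hoeffding's inequality with a union bound then suffices. The proof needs no symmetrization, contraction principle, concentration of suprema or matrix concentration. We also show by example that three conditions used in the original proofs, but omitted from the original statements, cannot be dropped.
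\end{abstract}

\section{Introduction}

Regression features from finance or genomics often have heavy tails, and a few extreme observations can then dominate a likelihood. An easy remedy is to shrink the large observations and run the usual estimator on the result. It is natural to ask whether the analysis of this remedy can be equally easy.

\citet{Cat12} showed that damping large observations gives exponential deviation bounds for estimating a mean under a finite variance. \citet{FWZ21} developed data shrinkage for covariance estimation and trace regression. \citet{ZZ21} extended it to the corrupted generalized linear model (CGLM), where the Hessian of the loss depends on the parameter. Their Theorems 1 and 2, on the low-dimensional and high-dimensional regimes, are the subject of this paper.

The original proofs, which are the only ones we know, bound the gradient of the loss from above and its curvature from below. For the curvature they control the supremum of an empirical process by Massart's concentration inequality, symmetrization and the Ledoux--Talagrand contraction principle. This leaves a tolerance term, which is absorbed by tuning the radius of an intermediate estimator. For the low-dimensional gradient they apply the matrix Bernstein inequality to two Hermitian dilations and split the bias into four terms. The two regimes are treated separately.

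Our main point is that \emph{the shrinkage itself makes the curvature problem finite}. Curvature is needed only up to a constant factor, so in a fixed direction it fails with probability at most $e^{-cn}$. We can therefore afford a union bound over exponentially many directions. Since the shrunk features are bounded, so many directions are enough to approximate every relevant direction, at every possible data point. In low dimensions we round to the grid of mesh $1/n$, whose log-cardinality is of order $d\log n$. In high dimensions we round at random to a set whose log-cardinality is of order $s(n\log d)^{1/2}$. These quantities are small multiples of $n$ exactly under the sample size conditions of \citet{ZZ21}, and no tolerance term appears. The gradient is handled in one piece, by H\"older's inequality and a vector Bernstein bound that we prove in a few lines. The only concentration result we quote is Hoeffding's inequality.

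The individual tools are known. The gradient-and-curvature scheme, the cone argument and the use of a truncated square come from \citet{NRW12}, and we measure curvature by gradient increments as in \citet{LW15}. Our moment estimates condense those of \citet{FWZ21} and \citet{ZZ21}. That lower bounds need only crude concentration is the idea behind the small-ball method of \citet{Men15}. \citet{Wei20} applies that method to generalized linear models under weak moment assumptions, and \citet[Theorem 5]{CLM24} bound logistic Hessians from below through Vapnik--Chervonenkis theory. Both rely on uniform laws for infinite classes, which we avoid. The random rounding is Maurey's empirical method \citep{Pis81}. It is used for quadratic forms by \citet{Oli13} and \citet{LM17}, and a variant is used for generalized linear models, together with symmetrization and contraction, by \citet{vdG07}. Our contribution is the observation that, at the prescribed shrinkage levels, rounding alone is enough.

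Section \ref{sec:setup} describes the model. Section \ref{sec:main} states the results. They include three conditions that the proofs of \citet{ZZ21} use but their statements omit; see Remarks \ref{rem:b}, \ref{rem:range} and \ref{rem:cone}. Section \ref{sec:examples} shows that the theorems are false without them. Section \ref{sec:proofs} contains the complete proof and does not depend on Section \ref{sec:examples}.

\section{Problem setup}
\label{sec:setup}

Let $(\bx_i,y_i,\epsilon_i)$, $i=1,\dots,n$, be independent copies of $(\bx,y,\epsilon)$, where $\bx\in\RR^d$. Given $\bx$, the response $y$ has density
\[
c(y)\exp\bigl[\{y\eta-b(\eta)\}/\phi\bigr],\qquad \eta:=\bx^\top\bbeta^*,
\]
where $b$ is known and twice differentiable and $\phi>0$. All we use about this density is that $\EE(y\mid\bx)=b'(\eta)$. In the CGLM one observes $\bx_i$ and the corrupted response $z_i=y_i+\epsilon_i$.

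Fix thresholds $\tau_1,\tau_2>0$. The response is clipped to $\tz:=\sgn(z)\min(|z|,\tau_2)$. The features are shrunk to
\[
\begin{aligned}
\tx&:=\min(1,\tau_1/\norm{\bx}_4)\,\bx &&\text{in the low-dimensional regime},\\
\widetilde x_j&:=\sgn(x_j)\min(|x_j|,\tau_1),\ \ 1\le j\le d, &&\text{in the high-dimensional regime}.
\end{aligned}
\]
Put $\teta:=\tx^\top\bbeta^*$. The loss and its gradient are
\[
\tl(\bbeta):=\frac1n\sum_{i=1}^n\bigl\{b(\tx_i^\top\bbeta)-\tz_i\tx_i^\top\bbeta\bigr\},\qquad
\nabla\tl(\bbeta)=\frac1n\sum_{i=1}^n\bigl\{b'(\tx_i^\top\bbeta)-\tz_i\bigr\}\tx_i .
\]
In both regimes we assume the following.
\begin{itemize}
\item[(B)] For each $\omega>0$ we have $b''\ge m(\omega)>0$ on $[-\omega,\omega]$. Moreover, $b''\le M$ on an interval that contains $0$ and, almost surely, $\eta$ and $\teta$.
\end{itemize}

\begin{rem}
\label{rem:b}
Condition (B) holds for linear and logistic regression. \citet{ZZ21} write the upper bound as $b''(\bx_i^\top\bbeta^*)\le M$, but apply it on the whole segments from $\teta$ to $\eta$ and from $\teta$ to $1$ (see the terms $T_{24}$ and $T_3$ in their proof of Theorem 1). Since they assume $\EE\bx=\bzero$, this implies (B). A bound at $\eta$ alone is not enough; see Section \ref{sec:ex-b}.
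\end{rem}

\section{Main results}
\label{sec:main}

\subsection{Notation}

We write $\norm{\cdot}_p$ and $\norm{\cdot}_{\max}$ for the $\ell_p$ and maximum norms of a vector, and $\norm{U}_{L^p}:=(\EE|U|^p)^{1/p}$ for a random variable. The Euclidean unit sphere is $\cS^{d-1}$, the standard basis is $\be_1,\dots,\be_d$, and $\EE_n$ is the average over the $n\ge2$ observations. A \emph{constant} is a positive number that depends only on $b$ and on the bounds in the hypotheses, including those implicit in the choice of $\tau_1,\tau_2$. It never depends on $n$, $d$, the sparsity $s$ or the deviation parameter $\xi$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if also $B\lesssim A$. ``Sufficiently small'' means below a suitable constant. An event $\{\norm{\tb-\bbeta^*}_2\ge r\}$ is deemed to occur if some minimizer $\tb$ satisfies the inequality, or if no minimizer exists.

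\subsection{Low-dimensional regime}

Here $\tb$ minimizes $\tl$ over $\RR^d$. We first bound the gradient and the curvature of the loss.

\begin{lem}
\label{lem:low}
Assume (B) and the following: (1) $\EE(\bv^\top\bx)^2\ge\kappa_0>0$ and $\EE(\bv^\top\bx)^4\le R$ for all $\bv\in\cS^{d-1}$; (2) $\norm{\bbeta^*}_2\le L$; (3) $\EE z^4\le M_1$; (4) $\norm{\EE\epsilon\bx}_2\le M_2(d/n)^{1/2}$. Let $\tau_1,\tau_2\asymp(n/\log n)^{1/4}$, and let $d\log n/n$ be sufficiently small. There are constants $C_0,c,\kappa$ with the following properties.
\begin{itemize}
\item[(i)] For each $\xi>1$, with probability at least $1-n^{-\xi}$,
\[
\norm{\nabla\tl(\bbeta^*)}_2\le C_0\xi(d\log n/n)^{1/2}.
\]
\item[(ii)] With probability at least $1-e^{-cn}$, for all $\bv\in\cS^{d-1}$ and $0<r\le1$,
\begin{equation}
\label{eq:curv}
\bv^\top\bigl\{\nabla\tl(\bbeta^*+r\bv)-\nabla\tl(\bbeta^*)\bigr\}\ge\kappa r .
\end{equation}
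\end{itemize}
\end{lem}

Together these bounds say that the gradient points outward on a small sphere around $\bbeta^*$. This gives Theorem 1 of \citet{ZZ21}.

\begin{thm}
\label{thm:low}
Under the conditions of Lemma \ref{lem:low}, there is a constant $C$ such that
\[
\PP\biggl\{\norm{\tb-\bbeta^*}_2\ge C\xi\Bigl(\frac{d\log n}{n}\Bigr)^{1/2}\biggr\}\le 2n^{-\xi}
\]
for every $\xi>1$ for which the radius $C\xi(d\log n/n)^{1/2}$ is at most $1$.
\end{thm}

\begin{rem}
\label{rem:range}
The original theorem has the larger bound $3n^{1-\xi}$ and also assumes $\EE\bx=\bzero$. It is stated for all $\xi>1$, but its proof covers only the range above, since it invokes Lemma 1 of that paper, which requires a radius below $1$. Section \ref{sec:ex-range} shows that the unrestricted statement is false, and that for $d=1$ the range is optimal up to a factor of order $\log n$.
\end{rem}

Now consider logistic regression in which each label is flipped independently with a fixed, known probability $p<1/2$. Let $\ell(\bx,z;\bbeta):=b(\bx^\top\bbeta)-z\bx^\top\bbeta$. Let $\tb^w$ minimize the weighted loss of \citet{NDR13} on the shrunk features,
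\begin{equation}
\label{eq:weighted}
\EE_n\,\frac{(1-p)\ell(\tx,z;\bbeta)-p\,\ell(\tx,1-z;\bbeta)}{1-2p}.
\end{equation}
Corollary 1 of \citet{ZZ21} turns out to be a special case of Theorem \ref{thm:low}.

\begin{cor}
\label{cor:flip}
Assume conditions (1) and (2) of Lemma \ref{lem:low}. Let $\tau_1\asymp(n/\log n)^{1/4}$, and let $d\log n/n$ be sufficiently small. Then the conclusion of Theorem \ref{thm:low} holds for $\tb^w$, with constants that also depend on $p$.
\end{cor}

\subsection{High-dimensional regime}

Here $d\ge2$ and $\tb$ minimizes $\tl(\bbeta)+\lambda\norm{\bbeta}_1$ over $\RR^d$. Let $\cS$ be the support of $\bbeta^*$, let $s:=|\cS|\ge1$, and define the cone $\cC(\cS):=\{\bv:\norm{\bv_{\cS^c}}_1\le3\norm{\bv_\cS}_1\}$. Every $\bv\in\cC(\cS)$ satisfies $\norm{\bv}_1\le4\sqrt s\,\norm{\bv}_2$.

\begin{lem}
\label{lem:high}
Assume (B) and the following: (1) $\EE x_j^4\le R$ for all $j$, while $\EE(\bv^\top\bx)^2\ge\kappa_0>0$ and $\EE(\bv^\top\bx)^4\le R$ for all $\bv\in\cS^{d-1}\cap\cC(\cS)$; (2) $\norm{\bbeta^*}_1\le L$; (3) $\EE z^4\le M_1$; (4) $\norm{\EE\epsilon\bx}_{\max}\le M_2n^{-1/2}$. Let $\tau_1,\tau_2\asymp(n/\log d)^{1/4}$, and let $s^2\log d/n$ be sufficiently small. There are constants $C_0,c,\kappa$ with the following properties.
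\begin{itemize}
\item[(i)] For each $\xi>1$, with probability at least $1-d^{1-\xi}$,
\[
\norm{\nabla\tl(\bbeta^*)}_{\max}\le C_0\xi(\log d/n)^{1/2}.
\]
\item[(ii)] With probability at least $1-e^{-cn}$, inequality \eqref{eq:curv} holds for all $\bv\in\cS^{d-1}\cap\cC(\cS)$ and $0<r\le4L$.
\end{itemize}
\end{lem}

This gives Theorem 2 of \citet{ZZ21}. The penalty keeps $\tb$ bounded, so no restriction on $\xi$ is needed.

\begin{thm}
\label{thm:high}
Under the conditions of Lemma \ref{lem:high}, there is a constant $C_1$ such that for every $\xi>1$, the choice $\lambda=2C_0\xi(\log d/n)^{1/2}$ gives
\[
\PP\biggl\{\norm{\tb-\bbeta^*}_2\ge C_1\xi\Bigl(\frac{s\log d}{n}\Bigr)^{1/2}\biggr\}\le2d^{1-\xi}.
\]
\end{thm}

\begin{rem}
\label{rem:cone}
The original theorem has the bound $4d^{1-\xi}$, and also assumes $\EE\bx=\bzero$ and $\EE\epsilon^4\le M_1$. On the cone it lists only second moment bounds. However, the proof of Lemma 3 of that paper uses $\EE(\bv^\top\bx)^4\le R$ there, in its lower bound on the mean of the truncated square. Section \ref{sec:ex-cone} shows that the theorem is false without this condition.
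\end{rem}

\section{Counterexamples}
\label{sec:examples}

Each example satisfies all the hypotheses printed in the corresponding theorem of \citet{ZZ21} and violates its printed conclusion.

\subsection{The bound on $b''$}
\label{sec:ex-b}

Take $d=1$, $\beta^*=1$, $\epsilon=0$, and $\PP(x=j)\propto2^{-5|j|}$ for $j\in\mathbb Z$. Given $\eta$, let $y=\eta+G+\sum_{k\ge1}2^kB_k$, where $G$ is standard normal, $B_k$ is Bernoulli with log-odds $2^k(\eta-k+\frac12)$, and all are independent. This is an exponential family with
\[
b(\eta)=\eta^2/2+\sum_{k\ge1}\log\bigl[1+\exp\{2^k(\eta-k+\tfrac12)\}\bigr].
\]
We have $b''\ge1$ everywhere and $b''\le1+\sum_k4^k\exp(-2^{k-1})$ at the integers, so $b''(x\beta^*)$ is bounded. Also $\EE(y^4\mid x)\lesssim2^{4|x|}$, so $\EE z^4<\infty$.

Let $n$ be large and $k=\lceil2\log_2n\rceil$, so that $2k\le\tau_1$ and $b'(k)\ge2^{k-1}\ge n^2/2$. The first observation has $x=2k$ with probability $\gtrsim n^{-20}$. On this event, since $tb'(t/2)\ge tb'(0)$ for all $t$,
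\[
n\tl'(1/2)\ge n^2-n\tau_1(|b'(0)|+\tau_2)>0 .
\]
Hence $\widetilde\beta<1/2$, which violates the bound $3n^{1-\xi}$ at $\xi=22$.

\subsection{The range of $\xi$}
\label{sec:ex-range}

Take the linear model with $d=1$, $\beta^*=0$, and $x,z$ independent standard normal. Fix a large $n$ and let $h>0$ be small. With probability at least $(h/100)^n$, all observations satisfy $h\le x\le2h$ and $z\ge1$. In that case $\widetilde\beta=\EE_n\tz\widetilde x/\EE_n\widetilde x^2\ge1/(2h)$. The tail of $\widetilde\beta$ thus decays only polynomially, and the bound $3n^{1-\xi}$ fails as $\xi\to\infty$, whatever $C$ is.

Failure can occur already at $\xi\asymp(n\log n)^{1/2}$. Take logistic regression with $d=1$, $\beta^*=0$ and $\tau_1=\tau_2=\tau=(n/\log n)^{1/4}$, with $n$ large. Let $\zeta=\tau/2$ with probability $\tau^{-4}$ and $\zeta=1$ otherwise. Let $x$ and $\epsilon$ be $\zeta$ times two independent random signs, all independent of $y$. Put $k=\lceil32n/\tau^2\rceil$. With probability at least $(4\tau^4)^{-k}(1-\tau^{-4})^n\ge n^{-k-2}$, the first $k$ observations have $x=\epsilon=\tau/2$ and the rest have $\zeta=1$. Then, for every $\beta$,
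\[
\tl'(\beta)\le\EE_n(|x|-zx)\le3-k\tau^2/(8n)\le-1 ,
\]
so no minimizer exists. This violates the bound at $\xi=k+4\asymp(n\log n)^{1/2}$.

\subsection{Fourth moments on the cone}
\label{sec:ex-cone}

Take logistic regression with $\epsilon=0$, $n=s^3$ and $d=s^4$, and let $s\to\infty$, so that $s^2\log d/n\to0$. Let $\bv=s^{-1/2}(\be_1+\dots+\be_s)$ and $\bbeta^*=s^{-1/2}\bv$, so that $\norm{\bbeta^*}_1=1$. Let $\bu$ be uniform on $\{\pm1\}^d$. Independently, let $\zeta$ take each of the values $\pm1$ with probability $1/(2s^2)$, and the value $0$ otherwise. Set
\[
\bx=\bu-(\bu^\top\bv)\bv+s\zeta\bv .
\]
Then $\bx$ is centered with identity covariance, and $|x_j|\le2+\sqrt s\,|\zeta|$. Hence $\EE x_j^4\lesssim1$, and nothing is shrunk when $s$ is large.

Since $\eta=\sqrt s\,\zeta$, the pair $(\zeta,y)$ is independent of $\bu$, and so $|\EE(\frac12-y)x_j|\le s^{-3/2}=n^{-1/2}$. Applying Lemma \ref{lem:bern} below to each coordinate gives $\norm{\nabla\tl(\bzero)}_{\max}\lesssim(\log d/n)^{1/2}$ with probability at least $1-1/d$. For a large fixed $\xi$ this norm is below $\lambda$, which forces $\tb=\bzero$. The error is then $s^{-1/2}$, whereas the claimed rate is $(s\log d/n)^{1/2}=2(\log s)^{1/2}/s$.

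\begin{thebibliography}{99}

\bibitem[Catoni(2012)]{Cat12}
Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{48} 1148--1185.

\bibitem[Chardon et~al.(2024)]{CLM24}
Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

\bibitem[Fan et~al.(2021)]{FWZ21}
Fan, J., Wang, W. and Zhu, Z. (2021). A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. \emph{Ann. Statist.} \textbf{49} 1239--1266.

\bibitem[Hoeffding(1963)]{Hoe63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} \textbf{58} 13--30.

\bibitem[Lecu\'e and Mendelson(2017)]{LM17}
Lecu\'e, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. \emph{J. Eur. Math. Soc.} \textbf{19} 881--904.

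\bibitem[Loh and Wainwright(2015)]{LW15}
Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.} \textbf{16} 559--616.

\bibitem[Mendelson(2015)]{Men15}
Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} \textbf{62}, Article 21.

\bibitem[Natarajan et~al.(2013)]{NDR13}
Natarajan, N., Dhillon, I. S., Ravikumar, P. and Tewari, A. (2013). Learning with noisy labels. \emph{Advances in Neural Information Processing Systems} \textbf{26}.

\bibitem[Negahban et~al.(2012)]{NRW12}
Negahban, S. N., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. \emph{Statist. Sci.} \textbf{27} 538--557. See also the preliminary version, arXiv:1010.2731.

\bibitem[Oliveira(2013)]{Oli13}
Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

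\bibitem[Pinelis(1994)]{Pin94}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} \textbf{22} 1679--1706.

\bibitem[Pisier(1981)]{Pis81}
Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Expos\'e 5, \'Ecole Polytechnique.

\bibitem[van~de Geer(2007)]{vdG07}
van de Geer, S. A. (2007). On non-asymptotic bounds for estimation in generalized linear models with highly correlated design. \emph{IMS Lecture Notes Monogr. Ser.} \textbf{55} 121--134.

\bibitem[Wei(2020)]{Wei20}
Wei, X. (2020). II. High dimensional estimation under weak moment assumptions: structured recovery and matrix estimation. Ph.D. thesis, University of Southern California. arXiv:2003.02468.

\bibitem[Yurinskii(1976)]{Yur76}
Yurinskii, V. V. (1976). Exponential inequalities for sums of random vectors. \emph{J. Multivariate Anal.} \textbf{6} 473--499.

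\bibitem[Zhu and Zhou(2021)]{ZZ21}
Zhu, Z. and Zhou, W. (2021). Taming heavy-tailed features by shrinkage. \emph{Proceedings of AISTATS}, PMLR \textbf{130} 3268--3276. Our references to statements and proofs are to arXiv:1710.09020, first posted in October 2017.

\end{thebibliography}

\newpage

\section{Technical lemmas and proofs}
\label{sec:proofs}

We treat the two regimes together, with the following notation.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Regime & norm $\norm{\cdot}$ & $N$ & $a$ & directions $\cV$\\
\midrule
Low-dimensional & $\norm{\cdot}_2$ & $n$ & $\sqrt d$ & $\cS^{d-1}$\\
High-dimensional & $\norm{\cdot}_1$ & $d$ & $1$ & $\cS^{d-1}\cap\cC(\cS)$\\
\bottomrule
\end{tabular}
\end{center}
Put $\delta:=(\log N/n)^{1/2}$. In both regimes $\delta\le1$, $\tau_1^2\asymp\tau_2^2\asymp1/\delta$ and $\norm{\bbeta^*}\le L$. The residuals before and after shrinkage are $\rho:=b'(\eta)-z$ and $\trho:=b'(\teta)-\tz$.

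The first lemma is a form of the classical Bernstein inequality for vectors \citep{Yur76,Pin94}. We prove it by Pinelis's argument, with a different potential in place of the hyperbolic cosine.

\begin{lem}
\label{lem:bern}
Let $\bg_1,\dots,\bg_n$ be independent copies of a random vector $\bg$, of any dimension, with $\EE\norm{\bg}_2^2\le\sigma^2$ and $\norm{\bg}_2\le\sigma/\delta$ for some $\sigma>0$. Then for every $\xi>1$,
\[
\PP\bigl(\norm{\EE_n\bg-\EE\bg}_2\ge13\sigma\xi\delta\bigr)\le N^{-\xi}.
\]
\end{lem}

\begin{proof}
The vector $\bu:=\delta(\bg-\EE\bg)/(4\sigma)$ is centered, with $\norm{\bu}_2\le1/2$ and $\EE\norm{\bu}_2^2\le\delta^2/16$. Let $h(\bq):=(1+\norm{\bq}_2^2)^{1/2}$. For fixed $\bq$, concavity of the square root gives
\[
h(\bq+\bu)-h(\bq)\le Y:=\frac{2\bq^\top\bu+\norm{\bu}_2^2}{2h(\bq)} .
\]
Here $\EE Y\le\frac12\EE\norm{\bu}_2^2$ and $|Y|\le\frac54\norm{\bu}_2\le1$, so $\EE e^Y\le1+\EE Y+\EE Y^2\le e^{\delta^2/4}$. Adding the $\bu_i$ one at a time, we obtain $\EE\exp h(\sum_i\bu_i)\le e^{1+n\delta^2/4}=eN^{1/4}$. On the event in the statement, $h(\sum_i\bu_i)\ge(13\xi/4)\log N$. By Markov's inequality and $N\ge2$, its probability is at most $eN^{(1-13\xi)/4}\le N^{-\xi}$.
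\end{proof}

The second lemma records the effect of shrinkage.

\begin{lem}
\label{lem:mom}
Under the conditions of Lemma \ref{lem:low} or \ref{lem:high}, the bounds
\[
\norm{U}_{L^4}+\norm{\widetilde U}_{L^4}\lesssim1,\qquad
|\widetilde U|\lesssim(a/\delta)^{1/2},\qquad
\norm{U-\widetilde U}_{L^{4/3}}\lesssim a\delta
\]
hold for $(U,\widetilde U)=(\bx^\top\bv,\tx^\top\bv)$ whenever $\norm{\bv}\le1$, and for $(U,\widetilde U)=(\rho,\trho)$.
\end{lem}

\begin{proof}
Consider $(\bx^\top\bv,\tx^\top\bv)$ in low dimensions. We have $\norm{U}_{L^4}\le R^{1/4}$, $|\widetilde U|\le|U|$ and $|\widetilde U|\le\norm{\tx}_2\le d^{1/4}\tau_1$. Also $|U-\widetilde U|\le|U|1_{\{\norm{\bx}_4>\tau_1\}}$, so the inequalities of H\"older and Markov give
\[
\norm{U-\widetilde U}_{L^{4/3}}\le\norm{U}_{L^4}\,\PP(\norm{\bx}_4>\tau_1)^{1/2}\le R^{1/4}(dR/\tau_1^4)^{1/2}\lesssim\sqrt d\,\delta .
\]
The same computation in dimension one covers $(z,\tz)$ in both regimes. It also covers each $(x_j,\widetilde x_j)$ in high dimensions, and the triangle inequality extends this to all $\norm{\bv}_1\le1$. Since $\norm{\bbeta^*}\le L$, the bounds hold for $(\eta,\teta)$. They pass to $(b'(\eta),b'(\teta))$ because $b'$ is $M$-Lipschitz on an interval containing $0$, $\eta$ and $\teta$. Subtracting $(z,\tz)$ gives the bounds for $(\rho,\trho)$.
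\end{proof}

\begin{proof}[Proof of part (i) of Lemmas \ref{lem:low} and \ref{lem:high}]
We have $\nabla\tl(\bbeta^*)=\EE_n\bg$ with $\bg:=\trho\,\tx$. Since $\EE(y\mid\bx)=b'(\eta)$, we also have $\EE\rho\bx=-\EE\epsilon\bx$. For $\norm{\bv}\le1$, H\"older's inequality, Lemma \ref{lem:mom} and condition (4) give
\[
\EE\bg^\top\bv=\EE(\trho-\rho)\tx^\top\bv+\EE\rho(\tx-\bx)^\top\bv-\EE\epsilon\bx^\top\bv\lesssim a\delta .
\]
Thus $\norm{\EE\bg}_2\lesssim\sqrt d\,\delta$ in low dimensions and $\norm{\EE\bg}_{\max}\lesssim\delta$ in high dimensions.

Lemma \ref{lem:mom} also gives $\EE g_j^2\le\norm{\trho}_{L^4}^2\norm{\widetilde x_j}_{L^4}^2\lesssim1$ for each coordinate $j$. In low dimensions it gives $\norm{\bg}_2\lesssim\sqrt d/\delta$, and we apply Lemma \ref{lem:bern} to $\bg$ with $\sigma\asymp\sqrt d$. In high dimensions it gives $|g_j|\lesssim1/\delta$, and we apply Lemma \ref{lem:bern} to each $g_j$ with $\sigma\asymp1$ and take a union bound over $j$.
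\end{proof}

\begin{proof}[Proof of part (ii) of Lemmas \ref{lem:low} and \ref{lem:high}]
Let $\psi(t):=\min(t^2,1)$, which is $2$-Lipschitz. For a constant $K\ge1$ chosen below, define
\[
F(\bv):=\psi(\tx^\top\bv)\,1_{\{|\teta|\le K\}}\in[0,1].
\]
Let $0<r\le r_0:=\max(1,4L)$ and $t=\tx^\top\bv$. Integrating $b''$ over only the first $r\min(|t|,1)$ units of the segment from $\teta$ to $\teta+rt$, we get
\[
t\{b'(\teta+rt)-b'(\teta)\}\ge m(K+r_0)\,r\,|t|\min(|t|,1)\,1_{\{|\teta|\le K\}}\ge m(K+r_0)\,r\,F(\bv).
\]
The sample average of the left side is the left side of \eqref{eq:curv}. It therefore suffices to find a constant $\gamma$ such that
\begin{equation}
\label{eq:goal}
\PP\bigl\{\EE_nF(\bv)\ge\gamma\text{ for all }\bv\in\cV\bigr\}\ge1-e^{-\gamma^2n}.
\end{equation}

\emph{Step 1: the mean.} Let $\bv\in\cV$ and $U=\bx^\top\bv$. Then
\[
K^2\psi(U)1_{\{|\teta|\le K\}}\ge U^2-U^2(U^2+\teta^2)/K^2 .
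\]
Indeed, if $|U|\le K$ and $|\teta|\le K$ the left side is at least $U^2$, and otherwise the right side is nonpositive. By condition (1) and Lemma \ref{lem:mom}, $\EE U^2\ge\kappa_0$ and $\EE U^2(U^2+\teta^2)\lesssim1$. Fix $K$ so large that the right side has mean at least $\kappa_0/2$, and put $\gamma:=\kappa_0/(10K^2)$. Then
\[
\EE F(\bv)\ge5\gamma-2\EE|(\bx-\tx)^\top\bv|\ge4\gamma .
\]
The last step holds because $\EE|(\bx-\tx)^\top\bv|\lesssim a\delta\norm{\bv}$ by Lemma \ref{lem:mom}, and $a\delta\norm{\bv}$ is at most $(d\log n/n)^{1/2}$ or $4(s\log d/n)^{1/2}$, which is sufficiently small.

\emph{Step 2: rounding.} We construct a fixed finite set $\cW\subset\RR^d$ and, for each $\bv\in\cV$, a possibly random $\bw\in\cW$, independent of the data, such that
\begin{equation}
\label{eq:round}
\log|\cW|\le\gamma^2n\qquad\text{and}\qquad\EE_{\bw}|\tx^\top(\bw-\bv)|\le\gamma/2\ \text{ for every value of }\tx .
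\end{equation}
Here $\EE_{\bw}$ averages over $\bw$ only.

In low dimensions, round each coordinate of $\bv$ toward zero to a multiple of $1/n$. Then $\log|\cW|\le d\log(2n+1)$ and
\[
|\tx^\top(\bw-\bv)|\le\norm{\tx}_1/n\le d^{3/4}\tau_1/n\lesssim(d/n)^{3/4}.
\]
So \eqref{eq:round} holds when $d\log n/n$ is sufficiently small.

In high dimensions, $\norm{\bv}_1\le B:=4\sqrt s$. Following Maurey, draw a vector that equals $B\sgn(v_j)\be_j$ with probability $|v_j|/B$ for each $j$, and $\bzero$ with the remaining probability. Its mean is $\bv$, and its inner product with $\tx$ is at most $B\tau_1$ in absolute value. Let $\bw$ be the average of $k:=\lceil(2B\tau_1/\gamma)^2\rceil$ independent draws. Then $\EE_{\bw}\{\tx^\top(\bw-\bv)\}^2\le B^2\tau_1^2/k\le\gamma^2/4$. Let $\cW$ consist of all averages of $k$ vectors from $\{\bzero,\pm B\be_1,\dots,\pm B\be_d\}$. Then
\[
\log|\cW|\le k\log(2d+1)\lesssim s\tau_1^2\log d\asymp n\,(s^2\log d/n)^{1/2}.
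\]
So \eqref{eq:round} holds when $s^2\log d/n$ is sufficiently small.

\emph{Step 3: the union bound.} By the inequality of \citet{Hoe63}, an average of $n$ independent $[0,1]$-valued variables falls more than $\gamma$ below its mean with probability at most $e^{-2\gamma^2n}$. Hence, outside an event of probability at most $|\cW|e^{-2\gamma^2n}\le e^{-\gamma^2n}$, we have $\EE_nF\ge\EE F-\gamma$ at every point of $\cW$. By \eqref{eq:round}, $|\EE_{\bw}F(\bw)-F(\bv)|\le\gamma$ for every value of $\tx$. So outside the same event, for all $\bv\in\cV$,
\[
\EE_nF(\bv)\ge\EE_{\bw}\EE_nF(\bw)-\gamma\ge\EE_{\bw}\EE F(\bw)-2\gamma\ge\EE F(\bv)-3\gamma\ge\gamma .
\]
This proves \eqref{eq:goal}, and hence part (ii) with $c=\gamma^2$ and $\kappa=\gamma\,m(K+r_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Take $C:=\max(2C_0/\kappa,1/c)$ and $r:=C\xi(d\log n/n)^{1/2}\le1$. Then $\xi\log n\le(n\log n)^{1/2}/C\le cn$, so both events of Lemma \ref{lem:low} hold together with probability at least $1-2n^{-\xi}$. In that case
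\[
\bv^\top\nabla\tl(\bbeta^*+r\bv)\ge\kappa r-\kappa r/2>0\qquad\text{for all }\bv\in\cS^{d-1}.
\]
By convexity, $\tl$ has a positive derivative along every ray from $\bbeta^*$ at all distances $r$ or more. Hence $\tl$ attains its minimum, and every minimizer lies at distance less than $r$ from $\bbeta^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:flip}]
Since $\ell$ is affine in the response, \eqref{eq:weighted} equals $\EE_n\ell(\tx,z';\bbeta)$ with $z':=(z-p)/(1-2p)$. This response is bounded by a constant, so clipping at $\tau_2:=\tau_1$ leaves it unchanged when $d\log n/n$ is sufficiently small. Also $\EE(z'-y\mid\bx)=0$. Thus Theorem \ref{thm:low} applies to $(\bx,z')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
Work on the event of Lemma \ref{lem:high}(i), where $\norm{\nabla\tl(\bbeta^*)}_{\max}\le\lambda/2$. By convexity the penalized loss then tends to infinity with $\norm{\bbeta}_1$, so it has a minimizer. Let $\tb$ be any minimizer and $\bDelta:=\tb-\bbeta^*$. Since $\tl$ is convex and $-\nabla\tl(\tb)$ is a subgradient of $\lambda\norm{\cdot}_1$ at $\tb$, the usual Lasso computation gives
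\begin{equation}
\label{eq:basic}
\begin{aligned}
0\le\bDelta^\top\{\nabla\tl(\tb)-\nabla\tl(\bbeta^*)\}
&\le\lambda\bigl(\norm{\bbeta^*}_1-\norm{\tb}_1+\tfrac12\norm{\bDelta}_1\bigr)\\
&\le\frac\lambda2\min\bigl\{3\norm{\bDelta_\cS}_1-\norm{\bDelta_{\cS^c}}_1,\ 4L-\norm{\bDelta}_1\bigr\}.
\end{aligned}
\end{equation}
The last step uses that $\norm{\bbeta^*}_1-\norm{\tb}_1$ is at most both $\norm{\bDelta_\cS}_1-\norm{\bDelta_{\cS^c}}_1$ and $2L-\norm{\bDelta}_1$. Hence $\bDelta\in\cC(\cS)$ and $\norm{\bDelta}_2\le\norm{\bDelta}_1\le4L$.

If $\xi\log d>cn$, then $\xi\delta>c/\delta\ge c$, and already $\norm{\bDelta}_2\le(4L/c)\,\xi\sqrt s\,\delta$. Otherwise the event of Lemma \ref{lem:high}(ii) fails with probability at most $d^{-\xi}$. On that event, \eqref{eq:curv} with $r\bv=\bDelta$ and \eqref{eq:basic} give $\kappa\norm{\bDelta}_2^2\le\frac32\lambda\sqrt s\,\norm{\bDelta}_2$, so $\norm{\bDelta}_2\le(3C_0/\kappa)\,\xi\sqrt s\,\delta$. The theorem follows with any constant $C_1>\max(4L/c,\,3C_0/\kappa)$.
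\end{proof}

\end{document}
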